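# A Short Analysis of Adaptive Zeroth-Order Mirror Descent for Nonconvex Composite Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Shao, Sivrikaya and Albayrak for zeroth-order mirror descent with recursive momentum. The algorithm, the assumptions and the stationarity measure are unchanged. The proof combines one deterministic descent inequality with one second-moment recursion. It reduces the dimension factor in the bound from $(\ln d)^2$ to $\ln d$, up to an iterated logarithm, and also yields their mini-batch theorems. One term of the original bound lacks a factor that depends on the stepsize weights. We restore this factor and prove that it is necessary.

**Keywords** Zeroth-Order Optimisation · Mirror Descent · Adaptive Stepsizes · Variance Reduction

## 1 Introduction

This paper concerns the composite problem
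$$
\min_{x\in\mathcal K}\{f(x):=l(x)+r(x)\},\qquad l(x)=\mathbb E_\xi[l(x;\xi)].
$$
The set $\mathcal K\subseteq\mathbb R^d$ and the regulariser $r$ are closed, convex and known. The loss is smooth, need not be convex, and is accessible only through the values $l(x;\xi)$.

Shao, Sivrikaya and Albayrak [16] showed that, over an $\ell_1$-bounded set, a number of evaluations polylogarithmic in $d$ suffices to find an $\epsilon$-stationary point. No problem constants have to be known. Their main result [16, Theorem 4.2] analyses the algorithm ZO-ExpStorm, for which they state the complexity $\tilde{\mathcal O}((\ln d)^2\epsilon^{-3})$.

Their proof rests on six lemmas and a general convergence theorem. It bounds the estimated gradient map and transfers the bound to the true one through the Lipschitz continuity of the proximal operator. It splits the run at two data-dependent indices. It also bounds the variance and the increments of the estimator separately, and pays a factor $\ln d$ for the mini-batch and another for the momentum.

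Our aim is to remove these steps. The contributions are the following.

- Comparing two values of the proximal objective bounds the true and the estimated gradient map together. Continuity of the proximal operator is not needed.
- The weighted sum of squared steps telescopes to a logarithm over the whole run, and $\ln z\le z$ absorbs it. No splitting index is needed.
- We treat each sample as a single martingale increment. One moment bound then covers the mini-batch and the momentum, and $\ln d$ is paid once. The resulting complexity is $\mathcal O\big((\ln d\cdot\ln\frac{\ln d}{\epsilon})^{3/2}\epsilon^{-3}\big)$, which implies the one stated in [16].
- Our theorem covers every batch size and every admissible choice of stepsize weights. For unit weights, and for all weights when the batch is large enough, it implies the printed inequality of [16] with its constants. Otherwise one term carries an additional factor, without which the printed inequality is false.

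Section 2 discusses earlier work. Section 3 develops the basic estimates, and Section 4 derives the main theorem. Section 5 compares it with the original statement, and Section 6 concludes. The appendix contains all proofs.

## 2 Related Work

Mini-batch mirror descent for nonconvex composite objectives was analysed in [8], and stronger stationarity measures are studied in [7]. Two-point estimators adapted to non-Euclidean norms appear in [5] for convex problems. The algorithms considered here are due to [15,16]. Later non-Euclidean work includes first-order methods with logarithmic dependence on $d$ [20] and zeroth-order augmented Lagrangian methods [17].

Recursive momentum was introduced in [2], and adaptive variants are given in [9,11,13]. For composite objectives, the closest recent analyses are those of Wang and Yurtsever [18] and Yuan [21]. Both build stepsizes from accumulated gradient maps, and [21] includes recursive momentum. Both concern first-order methods in Euclidean space. We know of no proof of [16, Theorem 4.2] other than the original.

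Several of our tools are borrowed. Comparing a stochastic step with the exact proximal point is a device from Euclidean variance reduction [12,14]. The square-root and logarithmic telescoping sums are standard for adaptive stepsizes [1,4,19], and the latter is used to control a recursive estimator in [10]. Lemma 3.2 is a form of Nemirovski's inequality [6], with a centring step related to the Bregman variance decomposition [3]. From [16] we keep the weighting of the descent inequality, the weights in the momentum recursion and the argument for Lemma 3.3. The only external result that we invoke is the smoothness of $\|\cdot\|_p^2$, stated in (9).

## 3 Adaptive Composite Mirror Descent

### 3.1 A Pathwise Descent Inequality

In this subsection and in Subsection 4.1, $\|\cdot\|$ is any norm and $\|\cdot\|_*$ is its dual. We suppose that $\|\nabla l(x)-\nabla l(y)\|_*\le L\|x-y\|$ and that the objective is bounded.

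**Assumption 1** $0\le f\le R$ on $\mathcal K$.

Let $\Phi$ be differentiable and $1$-strongly convex on $\mathcal K$, with Bregman divergence $\mathcal B_\Phi$. The proximal point and the gradient map are
$$
\mathcal P(x,g,\eta)=\arg\min_{y\in\mathcal K}\{\langle g,y\rangle+r(y)+\eta\mathcal B_\Phi(y,x)\},\qquad
\mathcal G(x,g,\eta)=\eta\,(x-\mathcal P(x,g,\eta)).
$$
Given $x_1\in\mathcal K$, vectors $d_t$ and numbers $0<\eta_t\le\theta_t$, consider the iteration
$$
v_t=\mathcal P(x_t,d_t,\eta_t),\qquad x_{t+1}=x_t+\frac{\eta_t}{\theta_t}(v_t-x_t).\tag{1}
$$
The choice $\theta_t=\eta_t$ is ordinary mirror descent, and $\theta_t=\eta_{t+1}$ is the damped step of [16]. We write
$$
a_t=\|\mathcal G(x_t,d_t,\eta_t)\|,\quad b_t=\|\mathcal G(x_t,\nabla l(x_t),\eta_t)\|,\quad
\sigma_t=\|d_t-\nabla l(x_t)\|_*,\quad S_t=\sum_{s=1}^ta_s^2.
$$
Sums without limits run over $t=1,\dots,T$. The output is $x_{\hat t}$, where $\hat t$ is uniform on $\{1,\dots,T\}$ and independent of the run. It is *$\epsilon$-stationary* if $\mathbb E[b_{\hat t}^2]\le\epsilon^2$.

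**Proposition 3.1** *Let $\{\theta_t\}$ be nondecreasing. For every sequence $\{d_t\}$,*
$$
\sum b_t^2+S_T\le4R\theta_T+2L\sum\frac{a_t^2}{\theta_t}+8\sum\sigma_t^2.\tag{2}
$$
*If $\theta_t\ge\rho\sqrt{S_t}$ for some $\rho>0$ and all $t$, the middle term on the right is at most $4L\sqrt{S_T}/\rho$.*

The spare term $S_T$ on the left absorbs anything that grows like $\sqrt{S_T}$ or $\ln S_T$. As a first application, it handles all three stepsize rules of [16, Section 3].

**Theorem 3.1** *Let $0<\eta\le\lambda_t\le\lambda$. Then $\sum b_t^2\le C+8\sum\sigma_t^2$ in each of the following cases.*

a) *$\theta_t=\eta_t=2L$, with $C=8LR$.*

b) *$\eta_t^2=\max\{\eta^2,\sum_{s<t}\lambda_s^2a_s^2\}$ and $\theta_t=\eta_{t+1}$, with $C=4R\eta+8R^2\lambda^2+8L^2\eta^{-2}$.*

c) *$\theta_t^2=\eta_t^2=\eta^2+\sum_{s<t}\lambda_s^2a_s^2$ and $\|x\|\le D$ on $\mathcal K$, with $C=4R\eta+8R^2\lambda^2+8L^2(\eta^{-2}+4D^2)$.*

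### 3.2 Zeroth-Order Estimation in the Maximum Norm

For the zeroth-order results we take $\|\cdot\|=\|\cdot\|_1$. As in the proofs of [16], we let $d\ge3$. Put
$$
p=2\ln d,\qquad\kappa=e(2\ln d-1).
$$

**Assumption 2** Every $l(\cdot;\xi)$ is $G$-Lipschitz on $\mathbb R^d$ and has an $L$-Lipschitz gradient, both in $\|\cdot\|_2$. Moreover, $\mathbb E[\nabla l(x;\xi)]=\nabla l(x)$.

This implies the smoothness required in Subsection 3.1, since $\|\cdot\|_\infty\le\|\cdot\|_2\le\|\cdot\|_1$. For $\nu>0$ and $u$ uniform on $\{-1,1\}^d$, independent of $\xi$, define
$$
g(x)=\frac{l(x+\nu u;\xi)-l(x;\xi)}{\nu}\,u,\qquad\mu(x)=\mathbb E[g(x)],\qquad\delta=\frac{\nu dL}{2}.
$$
In the next lemma, $g(x)$ and $g(y)$ use the same pair $(\xi,u)$.

**Lemma 3.1** *For all $x,y$ and $q\in[0,1]$, we have $\|\mu(x)-\nabla l(x)\|_\infty\le\delta$ and*
$$
\big(\mathbb E\|g(x)-qg(y)\|_\infty^2\big)^{1/2}\le(1-q)G+qL\|x-y\|_1+(1+q)\delta.
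$$

**Lemma 3.2** *If $Y_1,\dots,Y_m$ are independent copies of a square-integrable vector $Y$, then for every $z\in\mathbb R^d$,*
$$
\mathbb E\Big\|z+\frac1m\sum_{j=1}^m(Y_j-\mathbb EY)\Big\|_p^2\le\|z\|_p^2+\frac\kappa m\,\mathbb E\|Y\|_\infty^2.
$$

The coefficient of $\|z\|_p^2$ is one, so the inequality can be iterated without a further loss in $d$.

### 3.3 Mini-Batch Mirror Descent with the Symmetric Entropy

**Assumption 3** $\|x\|_1\le D$ on $\mathcal K$.

The algorithms of [16] use the function
$$
\phi(x)=\sum_{i=1}^d\Big(\big(|x_i|+\tfrac1d\big)\ln(d|x_i|+1)-|x_i|\Big).
$$

**Lemma 3.3** *The function $(D+1)\phi$ is $1$-strongly convex on $\mathcal K$ with respect to $\|\cdot\|_1$.*

We use the same normalisation as the proofs in [16]:
$$
\Phi=(D+1)\phi,\qquad\eta=\frac1{D+1},\qquad\lambda=1.\tag{3}
$$
If $\eta_t=\eta\alpha_t$, the proximal term is $\alpha_t\mathcal B_\phi$. Thus the adaptive algorithms do not need to know $D$.

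**Corollary 3.1** *Under Assumptions 1–3, let $d_t$ be the average of $m\ge2\kappa T$ fresh copies of $g(x_t)$, and let $\nu\le1/(d\sqrt T)$. In each case of Theorem 3.1,*
$$
\mathbb E[b_{\hat t}^2]\le(C+16G^2+8L^2)/T.
$$

This gives the complexity $\mathcal O(\epsilon^{-4}\ln d)$ of [16, Theorems 3.3 and 3.4].

## 4 Stochastic Recursive Momentum

### 4.1 Stepsizes for Recursive Momentum

Let $1\le\beta_1\le\beta_2\le\cdots$, let $\eta>0$, and let the weights satisfy $0<\rho\le\lambda_t\le\lambda$. We run (1) with
$$
\alpha_t^2=\beta_t\Big(1+\sum_{s<t}\lambda_s^2\alpha_s^2\|v_s-x_s\|^2\Big),\qquad\eta_t=\eta\alpha_t,\qquad\theta_t=\eta_{t+1}.\tag{4}
$$
The error of a recursive estimator grows with the movement of the iterates, which we measure by
$$
Q=\sum\beta_{t+1}\|x_{t+1}-x_t\|^2.
$$
The following deterministic result shows that any multiple of $Q$ can be subtracted from the error at a logarithmic price. We write $\ln_+z=\ln\max\{1,z\}$.

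**Theorem 4.1** *With the stepsizes (4), for every sequence $\{d_t\}$ and every $A\ge0$,*
$$
\sum b_t^2\le\frac{\eta^2}{\lambda^2}+16R^2\lambda^2\beta_{T+1}+\frac{16L^2}{\rho^2}+\frac{8A}{\rho^2}\ln_+\frac{16A\lambda^2}{\rho^2\eta^2}+8\Big(\sum\sigma_t^2-AQ\Big).
$$

### 4.2 Zeroth-Order Recursive Momentum

For a batch size $m\ge1$, set
$$
\tau_t=\Big(1+\frac tm\Big)^{2/3},\qquad q_t=\frac{\tau_t-1}{\tau_t+1},\qquad c_t=\frac{(\tau_t-1)^2}{\tau_t},\qquad\beta_t=\max\{1,\sqrt{c_t}\}.
$$
In the notation of [16], $q_t=1-\gamma_t$. The weight $\lambda_t$ may depend on all samples drawn up to round $t$.

> **Algorithm 1** ZO-ExpStorm [16]
>
> **Input:** $x_1\in\mathcal K$, $m$, $\nu$, $T$. For $t=1,\dots,T$:
>
> 1. Draw $m$ fresh independent pairs $(\xi,u)$, and let $\bar g_t(\cdot)$ be the average of the corresponding maps $g(\cdot)$.
> 2. Set $d_t=\bar g_t(x_t)+q_t(d_{t-1}-\bar g_t(x_{t-1}))$ if $t\ge2$, and $d_1=\bar g_1(x_1)$.
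> 3. Compute $x_{t+1}$ from (1), (3) and (4).
>
> **Return** $x_{\hat t}$.

The initialisation is left open in [16], whose analysis takes the error at time $0$ to be zero. Starting instead from $x_0=x_1$ and $d_0=\mu(x_1)$ only multiplies $d_1-\mu(x_1)$ by $1-q_1$. All our results hold for that convention too.

**Lemma 4.1** *Under Assumptions 2 and 3, let $\nu\le d^{-1}T^{-2/3}$ and $A=2\kappa L^2T^{1/3}/m$. Then $\beta_{T+1}\le T^{1/3}$ and*
$$
\mathbb E\Big[\sum\sigma_t^2-AQ\Big]\le\kappa T^{1/3}\Big(\frac{24G^2}{m^{1/3}}+\frac{4L^2}m\Big)+\frac{L^2}2.
$$

Substituting this lemma into Theorem 4.1 gives the main theorem.

**Theorem 4.2** *Under Assumptions 1–3, run Algorithm 1 with $m\ge1$, $\nu\le d^{-1}T^{-2/3}$ and weights $\frac1{D+1}\le\rho\le\lambda_t\le1$. Then*
$$
\begin{aligned}
&\mathbb E\|\mathcal G(x_{\hat t},\nabla l(x_{\hat t}),\eta_{\hat t})\|_1^2\le\frac{1+20L^2/\rho^2}{T}\\
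&\qquad+\frac1{T^{2/3}}\Big(16R^2+\frac{192\kappa G^2}{m^{1/3}}+\frac{32\kappa L^2}{m}+\frac{16\kappa L^2}{m\rho^2}\ln_+\frac{32\kappa L^2(D+1)^2T^{1/3}}{m\rho^2}\Big).
\end{aligned}\tag{5}
$$

Fix $G,L,R,D$ and take $m=1$. The right-hand side is then $\mathcal O(\kappa T^{-2/3}\ln(\kappa T))$, and each round uses at most four evaluations. Hence an $\epsilon$-stationary point costs $\mathcal O\big((\kappa\ln(\kappa/\epsilon))^{3/2}\epsilon^{-3}\big)$ evaluations, for every admissible choice of weights.

## 5 Comparison with the Original Bound

Let $\sigma^2$ bound $\mathbb E\|\nabla l(x;\xi)-\nabla l(x)\|_2^2$. In our notation, the upper bound printed in [16, Theorem 4.2] is
$$
\begin{aligned}
&\frac{4+16R+32L^2(D+1)^2}{T}+\frac1{T^{2/3}}\Big(16R^2+\frac{2592\kappa^2(5G^2+4\sigma^2)}{5m^{1/3}}\\
&\qquad+\frac{192\kappa L^2}5+72L^2+\frac{648\kappa L^2}5\ln\frac{324\kappa L^2(D+1)^2T^{2/3}}5\Big).
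\end{aligned}\tag{6}
$$
Because of the factor $\kappa^2$, solving (6) for the number of evaluations gives a factor $(\ln d)^3$. The complexity with $(\ln d)^2$ stated in [16] does follow from (5).

The statement in [16] does not fix the weights, and its proof admits any $\lambda_t\in[\frac1{D+1},1]$. However, the proof of [16, Theorem 4.1] omits the factors $\lambda_s^2$ from the definition of $\alpha_t$ when it derives the logarithmic term. This is harmless for unit weights, but not in general.

**Proposition 5.1**

a) *If $m\rho^2\ge\frac12$, the right-hand side of (5) is at most (6). This covers $\lambda_t\equiv1$ with any $m$, and all admissible weights when $m\ge(D+1)^2/2$.*

b) *Let $m=1$ and $\lambda_t=1/(\max\{\|x_t\|_1,\|v_t\|_1\}+1)$, the rule of [16, Theorem 3.4]. For every sufficiently large even $T$, there are a problem with*
$$
d=3,\quad G=3,\quad L=13,\quad R=\sigma=2,\quad D+1=8T^{1/6},
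$$
*a starting point and an admissible $\nu$ such that $\mathbb E[b_{\hat t}^2]\ge10^{-5}T^{-1/3}$.*

On the problems in b), the bound (6) is $\mathcal O(T^{-2/3}\ln T)$ and therefore fails. The bound (5) is $\mathcal O(T^{-1/3}\ln T)$, which is sharp up to the logarithm. In particular, the factor $\rho^{-2}$ in front of the logarithm cannot be replaced by a smaller power of $1/\rho$.

## 6 Conclusion

The convergence of ZO-ExpStorm follows from a deterministic inequality, Theorem 4.1, and a moment estimate, Lemma 4.1. The same descent inequality also covers the mini-batch methods. Like the original analysis, ours assumes a bounded objective. That assumption is used only in one summation by parts, and it would be interesting to remove it.

## References

1. Auer, P., Cesa-Bianchi, N., Gentile, C.: Adaptive and self-confident on-line learning algorithms. J. Comput. Syst. Sci. 64 (2002)
2. Cutkosky, A., Orabona, F.: Momentum-based variance reduction in non-convex SGD. NeurIPS (2019)
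3. Dragomir, R.-A., Even, M., Hendrikx, H.: Fast stochastic Bregman gradient methods: sharp analysis and variance reduction. arXiv:2104.09813 (2021)
4. Duchi, J., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning and stochastic optimization. J. Mach. Learn. Res. 12 (2011)
5. Duchi, J., Jordan, M., Wainwright, M., Wibisono, A.: Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory 61 (2015)
6. Dümbgen, L., van de Geer, S., Veraar, M., Wellner, J.: Nemirovski's inequalities revisited. Amer. Math. Monthly 117, 138–160 (2010)
7. Fatkhullin, I., He, N.: Taming nonconvex stochastic mirror descent with general Bregman divergence. arXiv:2402.17722 (2024)
8. Ghadimi, S., Lan, G., Zhang, H.: Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. Math. Program. 155 (2016)
9. Jiang, W., Yang, S., Wang, Y., Zhang, L.: Adaptive variance reduction for stochastic optimization under weaker assumptions. arXiv:2406.01959 (2024)
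10. Kavis, A., Skoulakis, S., Antonakopoulos, K., Dadi, L.T., Cevher, V.: Adaptive stochastic variance reduction for non-convex finite-sum minimization. NeurIPS (2022)
11. Levy, K.Y., Kavis, A., Cevher, V.: STORM+: fully adaptive SGD with momentum for nonconvex optimization. arXiv:2111.01040 (2021)
12. Li, Z., Li, J.: A simple proximal stochastic gradient method for nonsmooth nonconvex optimization. NeurIPS (2018)
13. Liu, Z., Nguyen, T.D., Nguyen, T.H., Ene, A., Nguyen, H.L.: META-STORM: generalized fully-adaptive variance reduced SGD for unbounded functions. arXiv:2209.14853 (2022)
14. Reddi, S.J., Sra, S., Póczos, B., Smola, A.: Proximal stochastic methods for nonsmooth nonconvex finite-sum optimization. NeurIPS (2016)
15. Shao, W., Albayrak, S.: Adaptive zeroth-order optimisation of nonconvex composite objectives. arXiv:2208.04579 (2022)
16. Shao, W., Sivrikaya, F., Albayrak, S.: Adaptive stochastic optimisation of nonconvex composite objectives. arXiv:2211.11710 (2022)
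17. Shi, Q., Yuan, H., Wang, X., Wang, H.: Mirror descent linearized augmented Lagrangian methods for nonconvex constrained stochastic zeroth-order optimization. arXiv:2504.09409 (2025)
18. Wang, Z., Yurtsever, A.: Universal adaptive proximal gradient methods via gradient mapping accumulation. arXiv:2605.05944 (2026)
19. Ward, R., Wu, X., Bottou, L.: AdaGrad stepsizes: sharp convergence over nonconvex landscapes. J. Mach. Learn. Res. 21 (2020)
20. Xie, Y., Bi, J., Liu, H.: Stochastic first-order methods with non-smooth and non-Euclidean proximal terms for nonconvex high-dimensional stochastic optimization. arXiv:2406.19475 (2024)
21. Yuan, G.: Adaptive Lipschitz-free proximal gradient methods for stochastic composite nonconvex optimization. arXiv:2502.21099 (2025)

## A Missing Proofs

The main theorem does not depend on A.2, A.6 or Appendix B.

### A.1 Proof of Proposition 3.1

Fix $t$, let $w=\mathcal P(x_t,\nabla l(x_t),\eta_t)$, and define
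$$
\Psi(y)=\langle\nabla l(x_t),y-x_t\rangle+r(y)-r(x_t)+\eta_t\mathcal B_\Phi(y,x_t).
$$
This function is $\eta_t$-strongly convex on $\mathcal K$, is minimised at $w$ and vanishes at $x_t$. Hence $\eta_t\Psi(w)\le-b_t^2/2$. Since $v_t$ minimises $\Psi+\langle d_t-\nabla l(x_t),\cdot\rangle$,
$$
\eta_t\Psi(v_t)\le\eta_t\Psi(w)+\eta_t\sigma_t\|w-v_t\|\le-\frac{b_t^2}2+\sigma_t(a_t+b_t).\tag{7}
$$
Note that $\|x_{t+1}-x_t\|=a_t/\theta_t$. Smoothness of $l$, convexity of $r$ and $\mathcal B_\Phi(v_t,x_t)\ge\frac12\|v_t-x_t\|^2$ give
$$
\theta_t\big(f(x_{t+1})-f(x_t)\big)\le\eta_t\Psi(v_t)-\frac{a_t^2}2+\frac{La_t^2}{2\theta_t}.\tag{8}
$$
Combining (7) and (8) with $\sigma_t(a_t+b_t)\le\frac14(a_t^2+b_t^2)+2\sigma_t^2$, we obtain
$$
a_t^2+b_t^2\le4\theta_t\big(f(x_t)-f(x_{t+1})\big)+\frac{2La_t^2}{\theta_t}+8\sigma_t^2.
$$
Summing over $t$ proves (2), because with $\theta_0=0$,
$$
\sum\theta_t\big(f(x_t)-f(x_{t+1})\big)=\sum(\theta_t-\theta_{t-1})f(x_t)-\theta_Tf(x_{T+1})\le R\theta_T.
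$$
Finally, $a_t^2=S_t-S_{t-1}\le2\sqrt{S_t}(\sqrt{S_t}-\sqrt{S_{t-1}})$. If $\theta_t\ge\rho\sqrt{S_t}$, then $a_t^2/\theta_t\le\frac2\rho(\sqrt{S_t}-\sqrt{S_{t-1}})$, which telescopes. ∎

### A.2 Proof of Theorem 3.1

In case a), the middle term of (2) equals $S_T$ and cancels.

In case b), we have $\theta_t\ge\rho\sqrt{S_t}$ with $\rho=\eta$. In case c), the same holds with $\rho^{-2}=\eta^{-2}+4D^2$, since $S_{t-1}\le\eta_t^2/\eta^2$ and $a_t\le2D\eta_t$. In both cases $\theta_T\le\eta+\lambda\sqrt{S_T}$. The claim follows from Proposition 3.1 and
$$
4(R\lambda+L/\rho)\sqrt{S_T}\le S_T+8R^2\lambda^2+8L^2/\rho^2.\qquad∎
$$

### A.3 Proof of Lemma 3.1

Since $\|u\|_2^2=d$, smoothness gives
$$
g(x)=\big(\langle\nabla l(x;\xi),u\rangle+\omega\big)u\quad\text{with }|\omega|\le\delta.
$$
The bias bound follows from $\mathbb E[uu^\top]=I$ and $\|u\|_\infty=1$. The same expansion shows that $\|g(x)-qg(y)\|_\infty\le|\langle\zeta,u\rangle|+(1+q)\delta$, where
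$$
\zeta=(1-q)\nabla l(x;\xi)+q\big(\nabla l(x;\xi)-\nabla l(y;\xi)\big).
$$
We have $\mathbb E_u\langle\zeta,u\rangle^2=\|\zeta\|_2^2$ and $\|\zeta\|_2\le(1-q)G+qL\|x-y\|_1$. Minkowski's inequality completes the proof. ∎

### A.4 Proof of Lemma 3.2

For $p\ge2$, the function $F=\|\cdot\|_p^2$ is convex and differentiable, and satisfies [6, Section 2]
$$
F(x+y)\le F(x)+\langle\nabla F(x),y\rangle+(p-1)F(y)\qquad\text{for all }x,y\in\mathbb R^d.\tag{9}
$$
Also $(p-1)F(y)\le\kappa\|y\|_\infty^2$, because $d^{2/p}=e$. Apply (9) at $x=z-\mathbb EY$, and then use convexity:
$$
\mathbb EF(z+Y-\mathbb EY)\le F(x)+\langle\nabla F(x),\mathbb EY\rangle+\kappa\mathbb E\|Y\|_\infty^2\le F(z)+\kappa\mathbb E\|Y\|_\infty^2.
$$
Now apply this to $Y_1/m,\dots,Y_m/m$ in turn, each time conditioning on the preceding vectors. ∎

### A.5 Proof of Lemma 3.3

We have $\partial_i\phi(x)=\operatorname{sgn}(x_i)\ln(d|x_i|+1)$. The Hessian is therefore continuous and diagonal, with entries $1/(|x_i|+1/d)$. For $x\in\mathcal K$, the Cauchy–Schwarz inequality gives
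$$
\|y\|_1^2\le(\|x\|_1+1)\sum_{i=1}^d\frac{y_i^2}{|x_i|+1/d}\le(D+1)\,y^\top\nabla^2\phi(x)\,y.\qquad∎
$$

### A.6 Proof of Corollary 3.1

Here $4\delta^2\le L^2/T$. Lemma 3.1 with $q=0$ and Lemma 3.2 with $z=0$ give
$$
\mathbb E[\sigma_t^2]\le\frac{2\kappa}m(G+\delta)^2+2\delta^2\le\frac{2G^2+L^2}T.
$$
Insert this into Theorem 3.1 and divide by $T$. ∎

### A.7 Proof of Theorem 4.1

Put $Z_t=\eta^2/\lambda^2+S_t$. The rule (4) reads $\theta_t^2=\beta_{t+1}(\eta^2+\sum_{s\le t}\lambda_s^2a_s^2)$. Thus $\{\theta_t\}$ is nondecreasing and
$$
\rho^2\beta_{t+1}Z_t\le\theta_t^2\le\lambda^2\beta_{t+1}Z_t.\tag{10}
$$
By Proposition 3.1 and (10), the first two terms on the right of (2) add up to at most
$$
4\big(R\lambda\sqrt{\beta_{T+1}}+L/\rho\big)\sqrt{Z_T}\le\frac{Z_T}2+16R^2\lambda^2\beta_{T+1}+\frac{16L^2}{\rho^2}.
$$
Since $S_T=Z_T-Z_0$, it follows that
$$
\sum b_t^2+\frac{Z_T}2\le Z_0+16R^2\lambda^2\beta_{T+1}+\frac{16L^2}{\rho^2}+8\sum\sigma_t^2.\tag{11}
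$$
This settles the case $A=0$. The lower bound in (10) also gives
$$
\rho^2Q=\rho^2\sum\frac{\beta_{t+1}a_t^2}{\theta_t^2}\le\sum\Big(1-\frac{Z_{t-1}}{Z_t}\Big)\le\ln\frac{Z_T}{Z_0}.
$$
For $k=8A/\rho^2>0$, the inequality $\ln z\le z$ yields
$$
8AQ\le k\ln\frac{Z_T}{2k}+k\ln\frac{2k}{Z_0}\le\frac{Z_T}2+k\ln_+\frac{2k}{Z_0}.
$$
Adding this to (11) proves the theorem. ∎

### A.8 Proof of Lemma 4.1

The sequence $c_t=\tau_t-2+1/\tau_t$ is increasing, with $c_0=0$ and $c_{t+1}-c_t\le\tau_{t+1}-\tau_t\le1$. For $y=(T+2)^{1/3}\ge3^{1/3}$, we have
$$
c_{T+1}^{3/2}\le(y-1/y)^3\le y^3-3(y-1/y)\le y^3-2=T.
$$
Hence $\beta_{T+1}\le T^{1/3}$.

All random quantities below are bounded. Let $\varepsilon_t=d_t-\mu(x_t)$, $E_t=\mathbb E\|\varepsilon_t\|_p^2$ and $h_t=\|x_t-x_{t-1}\|_1$. For $t\ge2$, conditionally on the earlier rounds,
$$
\varepsilon_t=q_t\varepsilon_{t-1}+\frac1m\sum_{j=1}^m(Y_j-\mathbb EY),\qquad Y=g(x_t)-q_tg(x_{t-1}),
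$$
where the $Y_j$ are independent copies of $Y$. Lemmas 3.1 and 3.2 give
$$
E_t\le q_t^2E_{t-1}+\frac\kappa m\,\mathbb E\Big[\Big(\frac{2G+(\tau_t-1)Lh_t+2\tau_t\delta}{\tau_t+1}\Big)^2\Big].
$$
Multiply by $(\tau_t+1)^2/\tau_t=c_t+4$, which is at least $c_{t+1}+3$. Bounding the square of the sum by three times the sum of the squares, we get
$$
3E_t+c_{t+1}E_t-c_tE_{t-1}\le\frac{3\kappa}m\Big(\frac{4G^2}{\tau_t}+L^2c_t\,\mathbb E[h_t^2]+4\tau_t\delta^2\Big).
$$
Sum over $t=2,\dots,T$. We have $c_2\le2$, and the same two lemmas give $E_1\le\frac\kappa m(G+\delta)^2$. Therefore
$$
\sum E_t\le\frac\kappa m\Big[4G^2+4\delta^2+\sum_{t=2}^T\Big(\frac{4G^2}{\tau_t}+L^2c_t\,\mathbb E[h_t^2]+4\tau_t\delta^2\Big)\Big].
$$
We bound the three kinds of terms in the bracket.

- The terms in $G$ total at most $4G^2\sum(m/t)^{2/3}\le12G^2m^{2/3}T^{1/3}$.
- The terms in $h_t$ total at most $L^2T^{1/3}\mathbb E[Q]$, since $c_t\le\beta_t^2\le T^{1/3}\beta_t$.
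- The terms in $\delta$ total at most $2L^2T^{1/3}$, since $\tau_t\le2T^{2/3}$ and $4\delta^2\le L^2T^{-4/3}$.

The lemma now follows from $\mathbb E[\sigma_t^2]\le2E_t+2\delta^2$ and $2T\delta^2\le L^2/2$. ∎

### A.9 Proof of Theorem 4.2

By Lemma 3.3, Theorem 4.1 applies with the normalisation (3). Choose $A=2\kappa L^2T^{1/3}/m$, take expectations and apply Lemma 4.1. The terms that do not involve $T$ add up to $\eta^2+16L^2/\rho^2+4L^2\le1+20L^2/\rho^2$. Dividing by $T$ gives (5). ∎

## B Dependence on the Stepsize Weights

### B.1 Proof of Proposition 5.1 a)

Each non-logarithmic term of (5) is at most its counterpart in (6). Since $32/(m\rho^2)\le64<324/5$, the coefficient and the argument of the logarithm are also smaller in (5). This proves the claim when the logarithm in (6) is nonnegative.

Otherwise, the logarithmic term of (5) vanishes. With $z=324\kappa L^2T^{1/3}/5$, that of (6) is at least $(2z\ln z)/T\ge-1/T$. The difference between the constants $4/T$ and $1/T$ covers this. ∎

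### B.2 Proof of Proposition 5.1 b)

The example delays one long step until the middle of the run. That step creates an estimation error of constant size, which persists for about $T^{2/3}$ rounds.

**The problem.** Let $T=2n$, $D+1=8T^{1/6}$ and
$$
\mathcal K=\{(D-1+y,0,0):0\le y\le1\}.
$$
We identify a point with its coordinate $y$, and $d_t$ with its first entry, since the other entries do not affect the iteration.

Let $\xi$ be uniform on $\{-1,3\}$ and $r\equiv1$. The loss depends only on $y$, vanishes at $y=0$, and has the continuous derivative
$$
l'(y;\xi)=\begin{cases}0,&y\le0,\\-y,&0\le y\le\frac14,\\\xi,&y\ge\frac12,\end{cases}
$$
interpolated linearly on $[\frac14,\frac12]$. The mean derivative satisfies $|l'|\le1$, so the assumptions hold with the stated constants.

On $\mathcal K$, we have $\eta\le\lambda_t\le2\eta$ and $1\le\Phi''\le2$. Consequently, a proximal step with slope $s$ moves against the sign of $s$ by a distance between
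$$
\min\{\Delta,|s|/(2\eta_t)\}\quad\text{and}\quad|s|/\eta_t,\tag{12}
$$
where $\Delta$ is the distance to the endpoint in that direction.

As $\nu\to0$, the first entry of $g$ tends uniformly to $l'(y;\xi)$. For fixed $T$, the sample space is finite and all updates are continuous. Hence $\mathbb E[b_{\hat t}^2]$ tends to its value for the run with exact sample derivatives, and we analyse that run.

**A late long step.** First consider the deterministic iteration with $d_t=-y_t$. Its iterates are nondecreasing, and $0$ and $1$ are fixed points. By the intermediate value theorem, we can choose $y_1$ so that $y_n=\frac14$.

We claim that $y_{t+1}\ge2y_t$ for all $t\le n$. Suppose that this holds for all earlier indices. By (12),
$$
S_t\le\sum_{s\le t}y_s^2\le\tfrac43y_t^2\le\tfrac1{12},
$$
so $\eta^2\beta_s\le\eta_s^2\le\frac43\eta^2\beta_s$ for $s\le t+1$. The bounds at the start of A.8 give $\eta^2\beta_t\le\frac1{64}$ and $\beta_{t+1}\le2\beta_t$. Hence $\eta_t\le\frac14$ and $\eta_t/\eta_{t+1}\ge\frac12$. Using (12) again,
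$$
y_{t+1}-y_t\ge\tfrac12\min\{\tfrac34,2y_t\}=y_t.
$$
This proves the claim, and in particular $y_{n+1}\ge\frac12$.

The sample derivative does not depend on $\xi$ on $[0,\frac14]$. The stochastic run from this $y_1$ therefore has $d_t=-y_t$ for $t\le n$, and the same iterates up to $y_{n+1}$. Its next estimate is $d_{n+1}=\xi_{n+1}$.

**A persistent error.** With probability $\frac12$, we have $d_{n+1}=-1$. Whenever $t\ge n+2$ and $y_{t-1},y_t\ge\frac12$, the recursion becomes
$$
d_t=q_td_{t-1}+(1-q_t)\xi_t,\qquad1-q_t\le2n^{-2/3}.
$$
Thus $d_t$ stays in $[-1,3]$ and increases by at most $8n^{-2/3}$ per round. The iterates do not decrease while $d_t\le0$. By induction, $d_t\le0$ and $y_t\ge\frac12$ for $n+1\le t\le n+1+n^{2/3}/8$.

In these rounds the true derivative equals $1$, so (12) gives $b_t\ge\frac12\min\{\eta_t,1\}$. Moreover, $\eta_t\ge\eta\sqrt{\beta_n}$, which tends to $2^{-1/6}/8>\frac1{10}$ as $n\to\infty$. For large $n$ we therefore have $b_t\ge\frac1{20}$ in these rounds, and
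$$
\mathbb E[b_{\hat t}^2]\ge\frac1T\cdot\frac12\cdot\frac{n^{2/3}}8\cdot\frac1{400}>10^{-5}T^{-1/3}.
$$
The strict inequality persists for all sufficiently small $\nu>0$. ∎
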